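\documentclass{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{natbib}

\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]

\newcommand{\MMS}{\mathrm{MMS}}
\newcommand{\OMMS}{\mathrm{OMMS}}
\newcommand{\low}{\mathrm{low}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Y}{\mathbf{Y}}

\begin{document}

\title{The Ordinal Maximin Share and the\\ Irrationality Exponent of the Entitlement}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The ordinal maximin share of an agent with entitlement $a$ is the best of her $l$-out-of-$d$ maximin shares with $l/d\le a$. Segal-Halevi showed how to discard the dominated pairs $(l,d)$. We ask how fast any algorithm can approximate this share to a factor $1-\eps$, when values are additive and $a$ is fixed. If $a$ or $1-a$ is a unit fraction, there is a fully polynomial approximation scheme. For all other entitlements there is none unless $\mathrm{P}=\mathrm{NP}$. Under the Exponential Time Hypothesis (ETH), the optimal exponent $c$ in a running time $2^{O(\eps^{-c})}\cdot\mathrm{poly}$ is $1/2$ for every other rational $a$, and $3/4$ for almost every real $a$, including all algebraic irrationals. Under an almost-everywhere form of ETH, it is $1-1/(2\mu)$ whenever neither $a$ nor $1-a$ is a unit fraction, where $\mu$ is the irrationality exponent of $a$. The upper bounds are unconditional.
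\end{abstract}

\section{Introduction}
Alice owns a fraction $a$ of a collection of indivisible items, and wants to know what value she can fairly claim. For any $l/d\le a$, she can offer to split the items into $d$ parts and keep the $l$ poorest ones. The most that she can secure in this way is her \emph{$l$-out-of-$d$ maximin share} \citep{budish,bnt}. The best of all these claims is her \emph{ordinal maximin share} (OMMS).

\citet{segal} characterized the cases in which one pair $(l,d)$ always gives a claim at least as good as another pair. This yields an algorithm that lists the pairs Alice has to examine. It leaves her with a partitioning problem for each pair on the list. How much of this work can be avoided?

Suppose that $a=1/3$. The list contains only $(1,3)$, and a dynamic program approximates Alice's share to a factor $1-\eps$ in time polynomial in the input and in $1/\eps$.

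Suppose instead that $a=2/5$. With eight items of value $1$, the pairs $(2,5)$ and $(1,3)$ give her $2$, whereas $(3,8)$ gives her $3$. With thirteen such items she needs $(5,13)$, and so on. Thus the number of parts is unbounded, although the entitlement is fixed and there may be just one other partner. Still, one might hope that these pairs are harmless. Their ratios are below $2/5$, so they help only when the items cannot be split evenly into five parts, and such collections of items are quite special.

We show that the special structure allows a speed-up, and determine how large it is. The answer depends on how well $a$ is approximated by fractions. For additive values, and under the complexity assumptions stated in Section~\ref{sec:notation}, the best possible dependence on $\eps$ is as follows.
\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{lll}
Entitlement & Example & Dependence on $\eps$\\ \hline
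$1/q$ or $1-1/q$ & $1/3$ & polynomial in $1/\eps$\\
any other rational & $2/5$ & $\exp(\eps^{-1/2})$\\
almost every real & $\sqrt2-1$ & $\exp(\eps^{-3/4})$\\
irrationality exponent $\mu\in[2,\infty]$ & & $\exp(\eps^{-1+1/(2\mu)})$
\end{tabular}
\end{center}
The exponents of $\eps$ are exact up to an arbitrarily small constant.

The lower bounds come from instances in which one chosen pair, with many parts, beats all other pairs. The matching algorithm rests on a structural fact that may be useful elsewhere: any collection of items either can be split almost evenly into a prescribed number of parts, or is close to a collection with few distinct values.

\section{Notation}\label{sec:notation}
Let $X$ be a multiset of $m$ non-negative integers, called \emph{items}. The \emph{value} $V(Z)$ of $Z\subseteq X$ is the sum of its elements. For a partition $\Y$ of $X$ into $d$ possibly empty parts, and $0\le l\le d$, let $\low_l(\Y)$ be the total value of its $l$ poorest parts. Define
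\[
\MMS(X,l,d):=\max_{\Y}\ \low_l(\Y),
\qquad
\OMMS(X,a):=\max_{l/d\le a}\ \MMS(X,l,d).
\]
We use the same notation for non-integer values. Throughout, $a\in(0,1)$ is fixed and $\gamma:=\min(a,1-a)$. Hidden constants may depend on $a$. We call $a$ \emph{simple} if $a=1/q$ or $a=1-1/q$ for an integer $q$.

We need two facts from \citet[Corollary 3.1 and Lemma 4.1]{segal}. First, for every integer $h\ge1$,
\begin{equation}\label{eq:dom}
l'\le hl \ \text{ and }\ d'-l'\ge h(d-l)
\quad\Longrightarrow\quad
\MMS(X,l,d)\ge\MMS(X,l',d').
\end{equation}
In particular, only reduced fractions matter. Second, only pairs with $d\le m$ matter. So $\OMMS(X,a)=\OMMS(X,a_m)$, where $a_m$ is the largest fraction in $[0,a]$ with denominator at most $m$.

An \emph{approximation scheme for $a$} is a deterministic algorithm that receives $X$, the fraction $a_m$, and a power $\eps$ of $1/2$. It returns a number between $(1-\eps)\OMMS(X,a)$ and $\OMMS(X,a)$. Supplying $a_m$ ensures that no difficulty comes from computing $a$ itself. The scheme is \emph{fully polynomial} if its time is polynomial in the input length and in $1/\eps$. Let $\omega(a)$ be the infimum of all $c>0$ for which some scheme for $a$ runs in time $2^{O(\eps^{-c})}$ times a polynomial in the input length.

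The \emph{irrationality exponent} $\mu(a)$ is the supremum of all $\nu$ for which $0<|a-p/q|<q^{-\nu}$ has infinitely many solutions. It is $1$ for rationals, and takes all values in $[2,\infty]$ on the irrationals. It is $2$ for almost every real and, by Roth's theorem, for every algebraic irrational. If $p_i/q_i$ are the continued-fraction convergents of an irrational $a$, then
\begin{equation}\label{eq:mu}
\mu(a)=1+\limsup_{i\to\infty}\frac{\log q_{i+1}}{\log q_i}.
\end{equation}
See \citet{bugeaud} for this background. We also use the \emph{Farey neighbors of $a$ of order $D$}: the closest fractions $l_1/d_1<a<l_2/d_2$, in lowest terms, with denominators at most $D$. For irrational $a$ they satisfy $l_2d_1-l_1d_2=1$ and $d_1+d_2>D$.

Finally, consider algorithms that receive $n$ and a 3-CNF formula with at most $n$ clauses, and run in time $2^{O(n^{1-\beta})}$ for some constant $\beta>0$. We use two hypotheses.
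\begin{itemize}
\item[(H)] No such algorithm decides satisfiability for all $n$.
\item[(H$^+$)] No such algorithm decides satisfiability for infinitely many $n$.
\end{itemize}
(H) follows from the Exponential Time Hypothesis (ETH) by the sparsification lemma \citep{ipz}. (H$^+$) is its almost-everywhere form.

\section{Characterization of the running time}

\begin{theorem}\label{thm:main}
Let values be additive and fix $a\in(0,1)$. If $a$ is simple, then it has a fully polynomial approximation scheme. If $a$ is not simple, then:

(a) It has no fully polynomial approximation scheme, and no pseudo-polynomial exact algorithm, unless $\mathrm{P}=\mathrm{NP}$.

(b) Unconditionally, $\displaystyle\omega(a)\le 1-\frac1{2\mu(a)}$.

(c) Under (H), $\omega(a)\ge1/2$, and equality holds in (b) whenever $\mu(a)\le2$.

(d) Under (H$^+$), equality always holds in (b).
\end{theorem}

The stronger hypothesis is used in (d) because, when $\mu(a)>2$, our hardest instances exist only for a sparse sequence of sizes.

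The exponents have a common explanation. Let $Q(a,\eps)$ be the smallest denominator of a fraction in $[a-\eps,a]$. Up to logarithmic factors, the exponent of our running time is
\[
\sqrt{Q(a,\eps)/\eps}.
\]
We use $2/5$ and $\sqrt2-1$ as running examples. For the first, $Q\le5$, which gives $\eps^{-1/2}$. For the second, $Q=\Theta(\eps^{-1/2})$, which gives $\eps^{-3/4}$.

Sections~\ref{sec:gap} and~\ref{sec:lower} prove the lower bounds. Section~\ref{sec:upper} proves the upper bounds.

\section{A hard partitioning problem}\label{sec:gap}
We start from a partitioning problem in which the number of parts, the size of the numbers and the gap are all nearly linear. The construction uses ideas of \citet{cjz} and \citet{ctv}; see Section~\ref{sec:related}. We prove it in the exact form that we need.

\begin{lemma}\label{lem:gap}
There is a constant $k$ such that, for every $\beta>0$, some algorithm does the following for all large $n$. Let $K:=\lceil n^{1+\beta}\rceil$. Given a 3-CNF formula $\varphi$ with at most $n$ clauses and an integer $d\ge K$, it outputs, in time polynomial in $d$, integers $y_1,\dots,y_{kd}\in[-K,K]$ with sum zero, such that:
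\begin{itemize}
\item If $\varphi$ is satisfiable, they can be partitioned into $d$ groups of size $k$, each with sum zero.
\item Otherwise, in every partition into $d$ groups of size $k$, at least $n$ groups have a nonzero sum.
\end{itemize}
\end{lemma}

\begin{proof}
We use the quasi-linear PCP theorem \citep{dinur,bss}, followed by the linear-size reduction to bounded occurrences \citep{py}. Together they give a constant $r\ge5$ and a polynomial-time map from $\varphi$ to a formula $\varphi'$ with $n\log^{O(1)}n$ clauses. Each clause has three literal occurrences, and each variable has fewer than $r$ occurrences. If $\varphi$ is satisfiable, so is $\varphi'$. Otherwise, every assignment violates a constant fraction of the clauses of $\varphi'$. Put $k:=r+1$. By taking disjoint copies, we may assume that in the latter case at least $krn$ clauses are violated.

\medskip\noindent\textbf{Step 1: an orientation problem.}
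We build a multigraph $G$ with edge weights $w_e$ and vertex demands $b(v)$. An orientation \emph{satisfies} $v$ if the edges entering $v$ have total weight exactly $b(v)$.
\begin{itemize}
\item A variable with $o$ occurrences has two vertices $x,\bar x$, each of demand $o$. They are joined by a \emph{variable edge} of weight $o$.
\item A clause has two vertices $C,C'$, of demands $3$ and $2$. They are joined by two edges of weight $1$.
\item An occurrence of a literal $z$ in $C$ gives two edges $\{z,C\}$ and $\{\bar z,C'\}$, of weight $1$.
\end{itemize}
All degrees are at most $r$. The total weight and the total demand both equal $11$ times the number of clauses.

Given a satisfying assignment, direct each variable edge to its true literal. Direct the occurrence edges out of true literals and into false literals. If a clause has $j\ge1$ true literals, then $C$ and $C'$ have so far received $j$ and $3-j$. Directing $3-j$ of their two common edges to $C$, and $j-1$ to $C'$, satisfies all vertices.

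Let $t$ be a large constant. Form $G'$ by replacing each edge of weight $w$ with a path of $2t-1$ edges of weight $w$, whose inner vertices have demand $w$. Total weight still equals total demand. If $\varphi$ is satisfiable, all vertices of $G'$ can be satisfied.

Conversely, take any orientation of $G'$. A path whose inner vertices are satisfied is directed consistently. Set $x$ to true if the edge of its variable path at $x$ enters $x$. Consider a clause $C$, the three paths from its literals to $C$, and the paths of its variables. Suppose that all vertices of these paths are satisfied. Since $C$ has demand $3$, the path from some literal $z$ enters $C$. Then $z$ can meet its demand only through its variable path, so $z$ is true. Each vertex is relevant in this way to at most $r$ clauses. Hence, if $\varphi$ is unsatisfiable, every orientation leaves at least $kn$ vertices unsatisfied.

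\medskip\noindent\textbf{Step 2: addresses.}
Let $B$ be the smallest integer for which $B^t$ is at least the number of vertices of $G$. Give these vertices distinct addresses $\alpha(v)\in A^t$, where $A:=\{0,\dots,B-1\}$.

Every permutation $\pi$ of $A^t$ is a composition of $2t-1$ permutations, the $s$-th of which changes only coordinate $i_s$, where $(i_s)=(1,2,\dots,t,\dots,2,1)$ \citep{benes}. To see this, form a bipartite multigraph on two copies of $A^{t-1}$, with an edge from $z$ to $z'$ for each equation $\pi(b,z)=(b',z')$. It is $B$-regular, so it has a proper edge coloring with colors in $A$. If the edge has color $c$, route $(b,z)\mapsto(c,z)\mapsto(c,z')\mapsto(b',z')$. For each $c$ the middle map is a permutation of $A^{t-1}$, and we continue by induction. This takes polynomial time.

Color the edges of $G$ properly with $2r-1$ colors, and designate a start and an end for each edge. For each color, extend the map from start addresses to end addresses to a permutation of $A^t$, and factor it as above. Give the inner vertices of each path the successive images of its start address. An edge $e$ of $G'$ inherits a color and has a position $s$ in its path. Let $\alpha(e)$ be the address of its endpoint on the start side. Then:
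\begin{itemize}
\item[(i)] An edge of $G'$ is determined by its color, position and address.
\item[(ii)] If $v$ is an endpoint of $e$, then $\alpha(v)$ and $\alpha(e)$ agree outside coordinate $i_s$.
\end{itemize}
Encode the color of $e$, its position $s$, and coordinate $i_s$ of $\alpha(e)$ by a single positive integer $\theta(e)\le4rtB$.

\medskip\noindent\textbf{Step 3: vectors.}
With $\|\cdot\|$ denoting the Euclidean norm, put
\[
\psi(e):=\big(\theta(e),\theta(e)^2,\dots,\theta(e)^r,\ \alpha(e),\ \|\alpha(e)\|^2\big).
\]
Each edge $e$ of $G'$ has a \emph{full token} $(1,w_e,\psi(e))$ and an \emph{empty token} $(1,0,\psi(e))$. Each vertex $v$ has $r-\deg(v)$ \emph{blank tokens} $(1,0,\mathbf 0)$, and an \emph{anchor}
\[
\Big(-r,\ -b(v),\ -\sum_{e\ni v}\psi(e)\Big).
\]
These vectors sum to zero, and there are $k$ of them per vertex. As $G'$ has $n\log^{O(1)}n\le d$ vertices, we can add zero vectors to obtain $kd$ vectors.

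An orientation satisfying all vertices yields zero-sum groups. The group of $v$ consists of its anchor, its blanks, the full tokens of the entering edges, and the empty tokens of the leaving edges. The zero vectors form the other groups.

Now consider any zero-sum group of size $k$ that contains the anchor of $v$. By the first coordinate, its other $r$ members are tokens. The first $r$ power sums determine a multiset of $r$ numbers. So the non-blank tokens belong to edges $f_1,\dots,f_h$ that can be matched with the edges $e_1,\dots,e_h$ at $v$ so that $\theta(f_j)=\theta(e_j)$. Put $\delta_j:=\alpha(f_j)-\alpha(e_j)$; then $\sum_j\delta_j=0$. By (ii) and the definition of $\theta$, the vector $\delta_j$ vanishes in the only coordinate where $\alpha(e_j)$ may differ from $\alpha(v)$. Therefore
\[
0=\sum_j\big(\|\alpha(f_j)\|^2-\|\alpha(e_j)\|^2\big)
=\sum_j\|\delta_j\|^2+2\Big\langle\sum_j\delta_j,\ \alpha(v)\Big\rangle
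=\sum_j\|\delta_j\|^2.
\]
By (i), $f_j=e_j$ for all $j$. Thus the group contains exactly one token of each edge at $v$, and its full tokens have total weight $b(v)$.

Given a partition into groups of size $k$, call $v$ \emph{good} if its anchor lies in a zero-sum group. Direct each edge toward a good endpoint that holds its full token, and away from a good endpoint that holds its empty token. These rules never conflict, and they satisfy all good vertices. So if $\varphi$ is unsatisfiable, at least $kn$ anchors lie in groups with nonzero sum, and there are at least $n$ such groups.

\medskip\noindent\textbf{Step 4: integers.}
Let $M_j$ be the largest absolute value of coordinate $j$ among our vectors. Map a vector $z$ to $\sum_j z_j\prod_{i<j}(kM_i+1)$. This map is linear. It sends a nonzero sum of $k$ vectors to a nonzero integer, as one sees from the first nonzero coordinate of the sum. For fixed $t$, all images have absolute value at most
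\[
\prod_j(kM_j+1)=O\big(B^{\,t+2+r(r+1)/2}\big).
\]
Since $B^t\le n\log^{O(1)}n$ and $r$ does not depend on $t$, this is at most $K$ when $t$ and then $n$ are large enough.
\end{proof}

\section{Isolating a single pair}\label{sec:lower}
To transfer Lemma~\ref{lem:gap} to the OMMS, we must prevent Alice from reaching the same value with a different number of parts. We first record what she loses from an uneven partition.

\begin{lemma}\label{lem:loss}
Let $\Y$ be a partition of $X$ into $d$ parts, and let $\rho:=l/d$. Then
\[
\low_l(\Y)\le\rho V(X)-\frac{\min(\rho,1-\rho)}2\sum_{j=1}^d\Big|V(Y_j)-\frac{V(X)}d\Big|.
\]
\end{lemma}
\begin{proof}
The sequence $f(j):=\low_j(\Y)-jV(X)/d$ is convex, and $f(0)=f(d)=0$. Its minimum is $-P$, where $2P$ is the sum in the statement. If a minimum is attained at or after $l$, convexity gives $f(l)\le-\rho P$. Otherwise it gives $f(l)\le-(1-\rho)P$.
\end{proof}

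In the rest of this section $\beta>0$ is fixed, and $k,K,\varphi,y_j$ are as in Lemma~\ref{lem:gap}.

\subsection{All non-simple entitlements}

\begin{lemma}\label{lem:pairs}
If $a$ is not simple, then for all large $K$ there are coprime $l,d$ with $K\le d<2K$ and $0\le ad-l<\gamma$.
\end{lemma}
\begin{proof}
If $a=p/q$ in lowest terms, solve $pd-ql=1$ with $K\le d<K+q$. Then $ad-l=1/q$, while $\gamma\ge2/q$.

If $a$ is irrational, let $l_1/d_1<l_2/d_2$ be its Farey neighbors of order $K$. Take $(l,d):=u(l_1,d_1)-(l_2,d_2)$, with the integer $u$ chosen so that $K\le d<2K$. Then $l_1d-ld_1=1$, so $l,d$ are coprime, and
\[
0<ad-l=d\Big(a-\frac{l_1}{d_1}\Big)+\frac1{d_1}
<\frac{2K}{d_1d_2}+\frac1{d_1}\le\frac5{\min(d_1,d_2)}.
\]
The last expression tends to $0$, since $a$ is irrational.
\end{proof}

For $a=2/5$, these are the pairs $(1,3),(3,8),(5,13),\dots$ from the introduction.

\begin{proposition}\label{prop:half}
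Let $a$ be non-simple, $n$ large, and $(l,d)$ as in Lemma~\ref{lem:pairs}. Put $s:=k(k+2)K$ and $H:=ds$. Let $X$ consist of $d$ \emph{large} items of value $H$ and $kd$ \emph{small} items of values $(k+2)K+y_j$. Put $S:=l(H+s)$.

If $\varphi$ is satisfiable, then $\OMMS(X,a)\ge S$. Otherwise,
\[
\OMMS(X,a)\le S-\gamma n/4=\big(1-\Omega(n^{-2-3\beta})\big)S.
\]
\end{proposition}
\begin{proof}
If $\varphi$ is satisfiable, adding one large item to each zero-sum group gives $d$ parts of value $H+s$.

Suppose that $\varphi$ is unsatisfiable. Let $\Y$ have $d'$ parts, and let $0<l'/d'\le a$. The small items have total value $H$. So if some $l'$ parts contain fewer than $l$ large items, then $\low_{l'}(\Y)\le lH\le S-n$.

Assume therefore that any $l'$ parts contain at least $l$ large items. Order the parts by increasing number of large items, and let $h$ be this number for the $l'$-th part. Counting the large items in the first $l'$ parts and in the other parts gives $l\le hl'$ and $d-l\ge h(d'-l')$. Now
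\[
ad-l=h(ad'-l')+a\big[(d-l)-h(d'-l')\big]+(1-a)\big[hl'-l\big].
\]
All three terms are non-negative, the brackets are integers, and the left side is less than $\gamma$. Hence both brackets vanish, and $(l,d)=h(l',d')$. By coprimality, $h=1$. So $(l',d')=(l,d)$, and every part has exactly one large item.

The small items of a part can be worth exactly $s$ only if there are exactly $k$ of them, because
\[
(k-1)(k+3)K<s<(k+1)^2K.
\]
Thus each part of value $H+s$ gives a zero-sum group of size $k$. Arrange the remaining small items arbitrarily in groups of size $k$. Lemma~\ref{lem:gap} shows that at least $n$ parts differ in value from the average $H+s$. Values are integers and $\min(l/d,1-l/d)\ge\gamma/2$, so Lemma~\ref{lem:loss} gives $\low_l(\Y)\le S-\gamma n/4$. Finally, $S=O(K^3)$.
\end{proof}

\subsection{Irrational entitlements}
In Proposition~\ref{prop:half}, the numbers $y_j$ are so small that together they are worth no more than one large item. For an irrational entitlement we can make them much more significant. Pairs with few parts will lose because their ratio is too far from $a$. Other pairs will lose because the items cannot be divided equally in number.

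Let $p_i/q_i$ be the convergents of $a$, and put $\Delta_i:=1/(q_iq_{i+1})$. We use the standard facts that $\sigma:=p_{i+1}q_i-p_iq_{i+1}$ is $\pm1$, and that
\begin{equation}\label{eq:conv}
a=p_i/q_i+\sigma\lambda\Delta_i\quad\text{for some }\lambda\in(1/2,1).
\end{equation}

\begin{lemma}\label{lem:conv}
Let $a$ be irrational and $i$ large.

(a) Every fraction $l'/d'\le a$ with $d'\le q_{i+1}/2$ is at most $a-\Delta_i/2$.

(b) There are coprime $l,d$ with $a-\Delta_i/4\le l/d\le a$ and $d=\Theta(q_{i+1}\sqrt{q_i})$. In particular, $ad-l=O(q_i^{-1/2})$.
\end{lemma}
\begin{proof}
(a) If $l'/d'=p_i/q_i$, use \eqref{eq:conv}. Otherwise $l'/d'$ is at distance at least $1/(d'q_i)\ge2\Delta_i$ from $p_i/q_i$, and hence at least $\Delta_i$ from $a$.

(b) Choose a prime $v=\Theta(\sqrt{q_i})$ with $v\ge10$, and consider $(l,d):=u(p_i,q_i)+v(p_{i+1},q_{i+1})$ for integers $u$. Then
\[
l/d=p_i/q_i+\sigma\xi\Delta_i,\qquad\text{where }\xi:=vq_{i+1}/d.
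\]
By \eqref{eq:conv}, the required inequalities say that $\xi$ lies in a certain subinterval of $[1/4,5/4]$ of length $1/4$. So $d$ must lie in a certain subinterval of $[\frac45vq_{i+1},\,4vq_{i+1}]$, whose length is at least $vq_{i+1}/5\ge2q_i$. Two consecutive values of $u$ achieve this, and one of them is coprime to $v$. Since $\sigma=\pm1$, the resulting $l,d$ are coprime.
\end{proof}

For $a=\sqrt2-1$, we have $\Delta_i=\Theta(q_i^{-2})$ and $d=\Theta(q_i^{3/2})=\Theta(\Delta_i^{-3/4})$.

\begin{proposition}\label{prop:irr}
Let $a$ be irrational, $i$ large, and $(l,d)$ as in Lemma~\ref{lem:conv}(b). Put $n:=\lfloor d^{1/(1+\beta)}\rfloor$, so that $d\ge K$. Put $m:=kd$ and $H:=\lceil12mK/q_{i+1}\rceil$. Let $X$ consist of the $m$ items $H+y_j$, and put $S:=klH$.

If $\varphi$ is satisfiable, then $\OMMS(X,a)\ge S$. Otherwise,
\[
\OMMS(X,a)\le\big(1-\Omega(n^{-\beta}\Delta_i)\big)S.
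\]
\end{proposition}
\begin{proof}
Since $m\ge q_{i+1}$, all items are positive. If $\varphi$ is satisfiable, the zero-sum groups are $d$ parts of value $kH$.

Suppose that $\varphi$ is unsatisfiable. Write $V:=V(X)=mH$, so that $S=(l/d)V$. We have $m=O(1/\Delta_i)$ and $V=O(m^2K/q_{i+1})=O(K/\Delta_i)$. Hence
\begin{equation}\label{eq:scales}
H=\Omega(\Delta_iV)\qquad\text{and}\qquad n=\Omega(n^{-\beta}\Delta_iV).
\end{equation}
Let $\rho=l'/d'\le a$ be a reduced fraction, and let $\Y$ have $d'$ parts. There are three cases.

\medskip\noindent\textbf{Case 1:} $d'\le q_{i+1}/2$.
By Lemma~\ref{lem:conv}, $\rho\le l/d-\Delta_i/4$. So $\low_{l'}(\Y)\le\rho V\le S-\Delta_iV/4$.

\medskip\noindent\textbf{Case 2:} $d'>q_{i+1}/2$, and the parts do not all have the same number of items.
Let $h\le m/d'$ be the smallest number of items in a part. Some other part has at least $h+1$ items. Since $2h+1\le6m/q_{i+1}$, the values of these two parts differ by at least
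\[
(h+1)(H-K)-h(H+K)=H-(2h+1)K\ge H/2.
\]
By Lemma~\ref{lem:loss}, $\low_{l'}(\Y)\le\rho V-\min(\rho,1-\rho)H/4$. This bound is increasing in $\rho$, so for large $i$,
\[
\low_{l'}(\Y)\le aV-\gamma H/4=S+k(ad-l)H-\gamma H/4\le S-\gamma H/8.
\]

\medskip\noindent\textbf{Case 3:} all parts have the same number $h$ of items.
Then $l'h=\rho m\le kl+k(ad-l)<kl+1$. If $l'h\le kl-1$, then $\low_{l'}(\Y)\le\rho V=l'hH\le S-H$. Otherwise $\rho=l/d$. Both fractions are reduced, so $(l',d')=(l,d)$ and $h=k$. Lemmas~\ref{lem:gap} and~\ref{lem:loss} now give $\low_l(\Y)\le S-\gamma n/4$.

\medskip
By \eqref{eq:scales}, the loss is $\Omega(n^{-\beta}\Delta_iV)$ in every case, and $V\ge S$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a),(c),(d)]
In both propositions, we can decide whether $\varphi$ is satisfiable by running an approximation scheme with $\eps$ a constant factor below the relative gap, and comparing its output with $(1-\eps)S$.

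This test needs the numbers $l,d,H,a_m,\eps$, which may be uncomputable when $a$ is. However, they do not depend on $\varphi$, and have $O(\log n)$ bits in total. So we try all the polynomially many possibilities, aborting every run that exceeds the intended time bound. We use each resulting test to construct an assignment, one variable at a time, and accept only if one of these assignments satisfies $\varphi$. Wrong guesses never cause a wrong acceptance, and the right guess finds a satisfying assignment if there is one.

(a) In Proposition~\ref{prop:half}, the item values and $1/\eps$ are polynomial in $n$. So either kind of algorithm would decide satisfiability in polynomial time.

(c),(d) Suppose that $a$ has a scheme with exponent $c$. If $c<1/2$, Proposition~\ref{prop:half} decides satisfiability in time $2^{O(n^{(2+3\beta)c})}$. For small $\beta$ this contradicts (H). Hence $\omega(a)\ge1/2$, which is the required lower bound for rational $a$.

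Now let $a$ be irrational, and suppose that $c<c'<1-1/(2\mu(a))$. Write $d_i,n_i$ for the numbers $d,n$ in Proposition~\ref{prop:irr}, and put $\mu_i:=1+\log q_{i+1}/\log q_i$. Then
\[
\frac{\log d_i}{\log(1/\Delta_i)}=1-\frac1{2\mu_i}+o(1).
\]
By \eqref{eq:mu}, $\Delta_i^{-c'}\le d_i$ for infinitely many $i$. For these $i$, the accuracy $\eps=\Theta(n_i^{-\beta}\Delta_i)$ satisfies
\[
\eps^{-c}=O\big(n_i^{\beta+(1+\beta)c/c'}\big)=O\big(n_i^{1-\beta}\big),
\]
provided that $\beta$ is small enough. This contradicts (H$^+$).

If $\mu(a)=2$, then $\mu_i\to2$. So the last estimate holds for all large $i$, and $n_{i+1}=n_i^{1+o(1)}$. Every large $n$ can then be handled by using the first $n_i\ge n$, which we guess along with the other numbers. The time is $2^{O(n^{1-\beta/2})}$, which contradicts (H).
\end{proof}

\section{Approximating all pairs at once}\label{sec:upper}
Let $p/Q$ be a fraction just below $a$. If the items can be split almost evenly into $Q$ parts, then no pair is much better than $(p,Q)$. The next lemma describes the items when there is no such split.

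\begin{lemma}\label{lem:structure}
Let $X$ be a multiset of $N\ge1$ rationals in $[0,1]$, and let $Q\ge2$ and $L\ge0$ be integers. Put $J:=L+\lceil\log_2N\rceil+1$. At least one of the following holds.

(a) $X$ can be partitioned into $Q$ parts, each of value at least $V(X)/Q-2^{-L}$.

(b) The items can be rounded to $O(2^LJ^5)$ distinct values from $X$, so that the absolute changes sum to at most $Q2^{-L}$.

Moreover, in time polynomial in $L$ and the input length, one can either find a rounding as in (b) or conclude that (a) holds.
\end{lemma}

The proof uses the Steinitz lemma \citep{gs}: vectors in $\mathbb R^D$ of norm at most $1$ (in any norm) that sum to zero can be ordered so that every prefix sum has norm at most $D$.

\begin{proof}
For $j=0,\dots,L$, cut $[0,1]$ into $2^j$ \emph{cells} of length $2^{-j}$. In each cell, match the smallest item with the largest, the second smallest with the second largest, and so on. Let $M_j$ be the resulting set of couples. The \emph{width} $w_e$ of a couple $e$ is the absolute difference of its values. Let $W_j$ be the total width of $M_j$. Equivalently, $W_j$ is the total distance of the items from the (lower) medians of their cells. Put $D:=L+2$ and $R:=20D^3Q$.

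\medskip\noindent\textbf{Case 1:} $W_j\ge R2^{-j}$ for all $j$. We prove (a).

Label the items independently and uniformly with $0,\dots,L$. Let $F_j$ consist of the couples of $M_j$ in which both labels are $j$. The quantity $2^j\sum_{e\in F_j}w_e$ is a sum of independent $[0,1]$-valued variables, with mean at least $20DQ$. By Chebyshev's inequality, it is below $10DQ$ with probability at most $1/(5D)$. Fix a labeling for which it is at least $10DQ$ for every $j$. No item belongs to two of the chosen couples. Match the remaining items arbitrarily, adding a zero item if necessary, and add these couples to $F_0$.

Let $b_e$ be the average of the two values in $e$. Associate with $e\in F_j$ a vector in $[0,1]^D$ that has $b_e$ in its first coordinate, $2^jw_e$ in a coordinate reserved for $j$, and zeros elsewhere. Subtract the mean vector, and order the couples by the Steinitz lemma for the maximum norm. If there are $P$ couples, cut the order after positions $\lfloor iP/Q\rfloor$, obtaining blocks $B_1,\dots,B_Q$. In every coordinate of the original vectors, the sum over $B_1\cup\dots\cup B_i$ is within $D+1$ of $i/Q$ times the total. Consequently, for all $i$ and $j$,
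\begin{equation}\label{eq:width}
\sum_{e\in B_i\cap F_j}w_e\ \ge\ \big(10D-2(D+1)\big)2^{-j}\ \ge\ 4(D+1)2^{-j}.
\end{equation}
Also, the numbers
\[
E_i:=\sum_{e\in B_1\cup\dots\cup B_i}b_e-\frac{iV(X)}{2Q}
\]
satisfy $|E_i|\le D+1$ and $E_0=E_Q=0$. From now on, read the index $i$ modulo $Q$.

Each couple of $B_i$ will give one item to part $i$ and the other to part $i+1$. Let $f_i=\sum_{e\in B_i}\pm w_e$ be the value that $B_i$ gives to part $i$ minus the value that it gives to part $i+1$. We are free to choose the signs. Put $g_i:=f_i+2(E_i+E_{i-1})$. The value of part $i$ is
\[
\frac{V(X)}Q+E_i-E_{i-2}+\frac{f_i-f_{i-1}}2=\frac{V(X)}Q+\frac{g_i-g_{i-1}}2.
\]
So it suffices to achieve $|g_i|\le2^{-L}$, separately for each $i$.

Start from $2(E_i+E_{i-1})$, whose absolute value is at most $4(D+1)$. Go through the couples of $B_i$ in the order $F_0,F_1,\dots,F_L$, always choosing the sign opposite to that of the running sum. During $F_j$, the absolute value of the sum drops by $w_e$ at each step until it is at most $2^{-j}$, and then it stays at most $2^{-j}$. By \eqref{eq:width} and induction on $j$, it does reach this level. Hence $|g_i|\le2^{-L}$.

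\medskip\noindent\textbf{Case 2:} $W_j<R2^{-j}$ for some $j$. We prove (b).

Put $\eta:=Q2^{-L}$. Round every item that is within $2^{-J}$ of the median of its cell to that median. This uses at most $2^j$ values and causes a total change of at most $N2^{-J}\le\eta/2$.

Divide the other items into $J$ classes. For $s\in\{1,\frac12,\dots,2^{1-J}\}$, class $s$ contains the items whose distance from their median lies in $(s/2,s]$. It has at most $2W_j/s$ items. In each cell, sort the items of class $s$ and cut them into runs of
\[
h:=\Big\lceil\frac{\eta}{4Js2^j}\Big\rceil
\]
consecutive items; the last run may be shorter. Round each item down to the minimum of its run.

Within a cell, the ranges of these runs have total length at most $2s$. So the total change in class $s$ is at most $2^j\cdot2s(h-1)\le\eta/(2J)$. The number of runs in the class is at most
\[
2^j+\frac{2W_j}{sh}\le2^L+\frac{8JR}{\eta}=2^L(1+160JD^3).
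\]
Summing over the $J$ classes proves (b). Computing the $W_j$ and this rounding takes polynomial time.
\end{proof}

\begin{proposition}\label{prop:alg}
Fix $\gamma_0>0$. Given $X$, a rational $a\in[\gamma_0,1-\gamma_0]$, and a power $\eps<\gamma_0/2$ of $1/2$, one can find a pair with $l/d\le a$ and a partition $\Y$ into $d$ parts such that $\low_l(\Y)\ge(1-O(\eps))\OMMS(X,a)$. The time is
\[
2^{O\left(\sqrt{Q(a,\eps)/\eps}\ \log^6(1/\eps)\right)}
\]
times a polynomial in the input length. The hidden constants depend only on $\gamma_0$.
\end{proposition}

\begin{proof}
Write $Q:=Q(a,\eps)$ and let $p/Q\in[a-\eps,a]$. Note that $2\le Q\le1/\eps$. The algorithm generates several candidates, evaluates them with the original values, and returns the best. We may assume that $S:=\OMMS(X,a)$ is positive. Let it be attained by $(l,d)$ and $\Y^*$, and let $\tau$ be the value of the $l$-th poorest part of $\Y^*$. Then $1\le\tau\le S$.

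\medskip\noindent\textbf{Step 1: capping.}
Try all powers of two between $1$ and $2V(X)$. We analyze the one, $T$, for which $\tau\le T<2\tau$. Lower every item worth more than $T$ to $T$. This does not change $\low_l(\Y^*)$. From now on, measure values in units of $T$, and let $V$ be the total capped value. All items lie in $[0,1]$, and
\[
1/2<S\le aV,\qquad V\ge(d-l)/2\ge\gamma_0d/2.
\]
Giving each item in turn to a currently poorest part produces, for any $d'$, a \emph{greedy partition} into $d'$ parts worth at least $V/d'-1$ each. Taking $d'=\lceil1/\gamma_0\rceil$ shows that $S\ge V/d'-1$, so $V=O(S)$. It therefore suffices to find a candidate of value $S-O(\eps V)$.

If $V\ge Q/\eps$, the $p$ poorest parts of the greedy partition into $Q$ parts are worth at least $(a-\eps)V-Q\ge S-2\eps V$. So assume that $V<Q/\eps\le\eps^{-2}$.

\medskip\noindent\textbf{Step 2: reducing the instance.}
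As long as two items are worth less than $\eps$, glue them together. The items below $\eps$ turn into lumps below $2\eps$, and $N\le V/\eps+1$ items remain. Let each part of $\Y^*$ in turn take lumps as long as their value does not exceed that of its former small items, and distribute any leftover lumps arbitrarily. Each part loses at most $2\eps$.

Next, round all values down to multiples of $\eps^2$, losing at most $N\eps^2=O(\eps V)$ in total. Call the result $X'$. Since $d\le2V/\gamma_0$,
\[
V(X')\ge V-O(\eps V),\qquad\MMS(X',l,d)\ge S-O(\eps V).
\]
Every partition of $X'$ gives a partition of $X$ that is at least as good.

\medskip\noindent\textbf{Step 3: few parts.}
For any $d'$, we can find a partition attaining $\MMS(X',\lfloor ad'\rfloor,d')$ in time $\eps^{-O(d')}$. Insert the items one by one, keeping all attainable vectors of part values; each coordinate has at most $\eps^{-4}+1$ possibilities.

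If $V\le\sqrt{Q/\eps}$, we do this for all $d'\le2V/\gamma_0$. This includes $d$, and we are done.

\medskip\noindent\textbf{Step 4: few values.}
Otherwise, apply Lemma~\ref{lem:structure} to $X'$ with $L:=\lceil\log_2(Q/(\eps V))\rceil$. Then
\[
Q2^{-L}\le\eps V,\qquad2^L\le2\sqrt{Q/\eps},\qquad J=O(\log(1/\eps)).
\]
If we conclude that (a) holds, then
\[
\MMS(X',p,Q)\ge(a-\eps)V(X')-\eps V\ge S-O(\eps V).
\]
We run the dynamic program of Step 3 with $d'=Q$. This is fast enough, since $Q\le\sqrt{Q/\eps}$.

Otherwise we obtain a rounded instance with $t=O(\sqrt{Q/\eps}\,\log^5(1/\eps))$ distinct values. The rounding changes the value of every subset by at most $\eps V$. So it suffices to solve the rounded instance exactly for each pair $(\lfloor ad'\rfloor,d')$ with $d'\le2V/\gamma_0$. This instance has at most $(N+1)^t$ sub-multisets. Build the parts in non-decreasing order of value. A state records the multiset used so far, the number of parts built, and the last part. For each state, keep the largest attainable total value of those built parts that are among the first $\lfloor ad'\rfloor$. The time is $(N+1)^{O(t)}$ times a polynomial in $1/\eps$, and $N=O(\eps^{-3})$.
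\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:main}]
If $a=1/q$, then \eqref{eq:dom} with $h=l'$ shows that $(1,q)$ dominates every pair with $0<l'/d'\le a$. If $a=1-1/q$, the same holds for $(q-1,q)$, with $h=d'-l'$. So for a simple $a$, Steps 1 and 2, followed by the dynamic program of Step 3 with $d'=q$, give a fully polynomial scheme.

For (b), instances with $m<2/\gamma$ are solved by enumeration. For the others, apply Proposition~\ref{prop:alg} to $a_m$, with $\gamma_0=\gamma/2$ and with $\eps$ divided by a constant. We have $Q(a_m,\eps)\le Q(a,\eps)$: if the latter is at most $m$, the fraction defining it lies in $[a_m-\eps,a_m]$, and otherwise we use $a_m$ itself. It remains to show that
\[
Q(a,\eps)\le\eps^{-(1-1/\mu(a))-o(1)}\qquad\text{as }\eps\to0.
\]
For rational $a$, the left side is bounded. For $\mu(a)=\infty$, use $Q(a,\eps)\le1/\eps$.

In the remaining case, fix $\nu>\mu(a)$ and write $Q:=Q(a,\eps)$. Let $l_1/d_1<l_2/d_2$ be the Farey neighbors of $a$ of order $Q-1$, and let $\Delta=1/(d_1d_2)$ be their distance. By the definition of $Q$, $\Delta>\eps$. Both neighbors are within $\Delta$ of $a$, so the definition of $\mu(a)$ gives $\min(d_1,d_2)=\Omega(\Delta^{-1/\nu})$. Therefore
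\[
Q\le2\max(d_1,d_2)=\frac2{\Delta\min(d_1,d_2)}=O\big(\eps^{-(1-1/\nu)}\big).\qedhere
\]
\end{proof}

\section{Related Work}\label{sec:related}
The maximin share is due to \citet{budish}, and its $l$-out-of-$d$ version to \citet{bnt}. The name OMMS and the dominance relation are from \citet{segal}; \citet{css} compare the OMMS with other weighted fairness notions. The large items in Proposition~\ref{prop:half} are the identical items of the only-if part of Segal-Halevi's characterization. His example shows that a pair cannot be omitted from the list. Ours adds small items to show that the partitioning problem of that pair cannot be avoided either.

\citet{bef} call the OMMS the \emph{pessimistic share}. For additive values, they show that it is within a factor $2$ of their AnyPrice share, and that the AnyPrice share can be computed in pseudo-polynomial time. The 1-out-of-$n$ maximin share is strongly NP-hard to compute, but only when $n$ is part of the input. Theorem~\ref{thm:main}(a) separates the OMMS from the AnyPrice share in this respect at every fixed non-simple entitlement, unless $\mathrm{P}=\mathrm{NP}$. We are not aware of an earlier approximation scheme for the OMMS, or of earlier lower bounds that depend on the arithmetic of the entitlement.

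Computing a single maximin share is a load-balancing problem on identical machines. Approximation schemes for such problems were given by \citet{woeginger}, \citet{aawy} and \citet{jkv}. Capping, gluing and the two dynamic programs in Proposition~\ref{prop:alg} are standard in this literature. The rounding by runs in Lemma~\ref{lem:structure} is the linear grouping of \citet{fl}.

The closest lower bounds also come from scheduling. \citet{cjz} showed that, under ETH, makespan minimization has no scheme with exponent below $1$. \citet{ctv} showed that the optimal exponent for $\ell_q$-norm load balancing is $1/2$. Lemma~\ref{lem:gap} should be regarded as a variant of their reductions. Passing an index through several layers to keep the numbers nearly linear is an idea of the first paper. Combining this with a gap version of satisfiability and progression-free sets is an idea of the second. The use of a sum of squares goes back to \citet{behrend}. In those problems the number of machines is given. Here the agent chooses it, and the contributions of this note, Section~\ref{sec:lower} and Lemma~\ref{lem:structure}, determine how much that freedom helps her.

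Our results concern the computation of one agent's share. They do not address whether all agents can receive their shares simultaneously, or the cost of finding a fair allocation without computing the shares. It also remains open whether (H) suffices in Theorem~\ref{thm:main}(d).

\end{document}
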